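# Sample Complexity of Federated Multi-Task Learning under Any Assumption on the Mixture Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning is often based on the assumption that each client's distribution is a mixture of $M$ unknown distributions. Clustering, sparsity, and shared hidden attributes can all be expressed as constraints on the mixture weights. How much such a constraint lets clients gain from collaboration has been understood only in special cases.

In this work, we answer this question for every constraint on the weights and every hypothesis class of sufficiently large VC dimension $d$. Up to logarithmic factors and a polynomial change in the accuracy, the necessary and sufficient total sample size is $\Lambda+d\,M_{\rm eff}$. Here $\Lambda$ is the metric entropy of the allowed weights. The effective number of components $M_{\rm eff}$ is explicit, and it can stay bounded as $M$ grows. Sufficiency follows from an oracle inequality that holds for arbitrary client distributions and places no restriction on the components. The inequality also gives minimax rates, up to logarithms, for sparse mixtures and for mixtures with a common input distribution. In both cases, when there are enough clients, each needs a number of samples only logarithmic in $M$.

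## 1 Introduction

In personalized Federated Learning (FL), clients with different distributions cooperate so that each obtains its own predictor. Marfoq et al. [1] argued that such cooperation needs an assumption relating the distributions. They proposed that every local distribution be a mixture of $M$ shared components, and showed that several popular approaches correspond to particular mixture weights. Their algorithm, FedEM, converges to a stationary point of the empirical likelihood.

That result leaves open the statistical question raised in their introduction: under which conditions is collaboration guaranteed to help? Two obstacles make it difficult. The components are never sampled directly and need not be identifiable. Moreover, a client may hold far too few samples to estimate its $M$ weights.

**Previous work on statistical guarantees.** Finite-sample analyses of federated EM assume parametric components, local contraction, and a good initialization [2]. Global guarantees are known for mixed linear regression with one component per client [3]. Other results assume that the clients' optimal parameters form a low-rank matrix [4, 5]. Low-rank distributions on a finite alphabet can be learned with nearly optimal sample size [6], but the cost grows with the alphabet.

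For general VC classes, the closest results concern two special cases. If each client belongs to one of $M$ clusters, then $M$ hypotheses serve all $T$ clients, and the resulting class has dimension $O(Md+T\log M)$ [7, 8]. If the components can be sampled directly, a target mixture can be learned at an additional cost $\tilde O(\sqrt{M/n_0})$, where $n_0$ is the target's sample size [9]. Neither argument covers the model of [1], where the components are hidden and every client may have a different optimal hypothesis.

**Our contributions.** We represent an assumption by an arbitrary set $\mathcal P$ of allowed weight matrices.

1. We characterize the sample complexity of every $\mathcal P$ by two quantities (Theorem 2.1). The first is the entropy of $\mathcal P$. The second is $d$ times an effective number of components.
2. We prove an oracle inequality that holds without any mixture assumption (Theorem 3.2). It charges for the description length of the weights and for their approximate rank. Misspecification enters with an absolute constant.
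3. We derive three minimax rates up to logarithmic factors (Theorem 4.1). One shows that the assumption of identical input marginals, regarded in [1] as mainly technical, reduces the local sample size from linear to logarithmic in $M$.

The main tool is Lemma 3.1. It replaces a statistic that involves $T$ different hypotheses by an average of bounded statistics, each involving only a few of them. Our results are information-theoretic: the algorithm is not efficient, and we do not claim that FedEM attains these rates.

**Paper outline.** Section 2 formulates the problem and states the characterization. Section 3 presents the algorithm and its oracle inequality. Section 4 gives the minimax rates, and Section 5 concludes. All proofs are in the appendix.

## 2 Problem Formulation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ with VC dimension $d\ge1$. For a distribution $P$ on $\mathcal X\times\{-1,1\}$, let $\mathcal L_P(h)=P(h(x)\ne y)$.

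Client $t\in[T]$ holds $n_t\ge1$ samples from $D_t$, and all samples are independent. We write $n=\sum_tn_t\ge2$, $\omega_t=n_t/n$, and $D=(D_t)_{t\le T}$. A learner sees all samples and returns classifiers $\hat h_1,\dots,\hat h_T$. It may be randomized or improper. As in [1], clients are weighted by their dataset sizes, so the excess risk is
$$
\mathcal E(\hat h)=\sum_{t=1}^T\omega_t\Big(\mathcal L_{D_t}(\hat h_t)-\inf_{h\in\mathcal H}\mathcal L_{D_t}(h)\Big).
$$

Throughout, $M\ge2$, and $c,C$ are positive absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nM)$. We adopt the usual measurability conventions for VC classes, and set
$$
\gamma=\frac{d\,\log(en)\log(enM)}{n}.
$$

### 2.1 Learning under Constraints on the Weights

A *weight matrix* is a $T\times M$ matrix $\Pi=(\pi_{tm})$ whose rows are probability vectors. Let $\mathrm{Mix}(\Pi)$ be the set of tuples $G=(G_t)_{t\le T}$ of the form $G_t=\sum_m\pi_{tm}\tilde G_m$. The components $\tilde G_m$ are arbitrary distributions on $\mathcal X\times\{-1,1\}$.

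**Assumption 1.** *For a known nonempty set $\mathcal P$ of weight matrices, $D\in\mathrm{Mix}(\Pi)$ for some $\Pi\in\mathcal P$.*

When $\mathcal P$ contains all weight matrices, this is Assumption 1 of [1]. The minimax risk is
$$
R(\mathcal P)=\inf_{\text{learners}}\ \sup_{\Pi\in\mathcal P}\ \sup_{D\in\mathrm{Mix}(\Pi)}\mathbb E\,\mathcal E(\hat h).
$$

For $A\in\mathbb R^{T\times M}$, define the weighted norms
$$
\|A\|_{1,1}=\sum_m\sum_t\omega_t|A_{tm}|,\qquad
\|A\|_{2,1}=\sum_m\Big(\sum_t\omega_tA_{tm}^2\Big)^{1/2}.
$$

**Definition 1.** *The entropy $\Lambda_\varepsilon$ is the logarithm of the smallest number of weight matrices that cover $\mathcal P$ within distance $\varepsilon$ in $\|\cdot\|_{1,1}$. The effective number of components is*
$$
M_\varepsilon=\sup_{\Pi\in\mathcal P}\ \min\big\{\|\Pi'\|_{2,1}^2:\ \Pi'\text{ a weight matrix},\ \|\Pi-\Pi'\|_{1,1}\le\varepsilon\big\}.
$$

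Every weight matrix satisfies $1\le\|\Pi\|_{2,1}^2\le M$. The value is $1$ for identical clients and $M$ for $M$ clusters of equal size. Its logarithm is Sibson's information of order two [10] between the owner of a random sample and the component that generated it.

### 2.2 A Necessary and Sufficient Condition

**Theorem 2.1.** *For every $\mathcal P$, every $\mathcal H$, and every $\varepsilon\in(0,1/4]$, the following hold.*

*(a) If*
$$
n\ \ge\ \frac{\Lambda_\varepsilon}{\varepsilon^2}+\frac{d\,M_\varepsilon\log(en)\log(enM)}{\varepsilon^4},
$$
*then $R(\mathcal P)\le C\varepsilon$.*

*(b) Suppose that $d\ge C\varepsilon^{-2}M\log(M/\varepsilon)$. If $R(\mathcal P)<\varepsilon$, then, with $\varepsilon'=C\sqrt{\varepsilon\log M}$,*
$$
n\ \ge\ c\left(\frac{\Lambda_{\varepsilon'}}{\log M}+\varepsilon\,d\,M_{12\varepsilon}\right).
$$

The proof is in App. C. Ignoring logarithms and the dependence on the accuracy, collaboration reduces the average local sample size from $d$ to $(\Lambda_\varepsilon+dM_\varepsilon)/T$, and no method does better. Part (b) needs some lower bound on $d$, since a small class can be learned locally whatever the weights are.

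The entropy bound in (b) holds even if the learner is given the components. The other bound holds even if it is given the weights. Thus, at this level of precision, learning with both unknown costs no more than solving these two simpler problems separately.

**Remark 1.** Our algorithm estimates each client's entire risk function. For that stronger task, (b) holds with both scales of order $\varepsilon$, as soon as $d\ge M$ (App. C.3).

### 2.3 Existing Frameworks as Special Cases

**Clustered FL.** The rows of $\Pi$ are vertices of the simplex, so $\Lambda_\varepsilon\le T\log M$. If cluster $m$ holds a fraction $\nu_m$ of the data, then $\|\Pi\|_{2,1}^2=(\sum_m\sqrt{\nu_m})^2\le M$. Theorem 2.1 recovers the quantity $Md+T\log M$ of [7, 8].

**Weights given by side information.** If client metadata determine $\Pi$, then $\Lambda_\varepsilon=0$. One sample per client is then enough when $T$ is large.

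**Shared hidden attributes.** Suppose that each example has unobserved attributes $w\in\{0,1\}^k$, drawn from a known distribution $\mu$. The input $x$ is generated from $w$ by an arbitrary unknown channel, common to all clients. Client $t$ uses the label $f_t(w)$, for an unknown $f_t$ in a known finite class $\mathcal F$.

This is a mixture whose $M=2^{k+1}$ components are indexed by pairs $(w,y)$, with weights $\mu(w)\mathbf 1\{f_t(w)=y\}$. We have $\Lambda_\varepsilon\le T\log|\mathcal F|$ and $M_\varepsilon\le2$. Excess risk $O(\varepsilon)$ is therefore attainable when
$$
n\ge C\left(\frac{T\log|\mathcal F|}{\varepsilon^2}+\frac{d\,(k+\log n)\log n}{\varepsilon^4}\right).
$$
The federation may have far fewer samples than components, and the map from $x$ to $w$ need not be learnable.

## 3 Minimum-Distance Personalization

For a tuple of distributions $G$ and a tuple of functions $\phi=(\phi_t)_{t\le T}$, write $G[\phi]=\sum_t\omega_t\int\phi_t\,dG_t$. Let $\hat D$ be the tuple of empirical distributions. Let $\mathcal G$ be the class of functions $(x,y)\mapsto\pm yh(x)$ with $h\in\mathcal H$. Then
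$$
\sup_{g\in\mathcal G^T}\big|G[g]-D[g]\big|
=2\sum_t\omega_t\sup_{h\in\mathcal H}\big|\mathcal L_{G_t}(h)-\mathcal L_{D_t}(h)\big|.\tag{1}
$$
We want a mixture $G$ for which (1) is small. We cannot simply substitute $\hat D$ for $D$, because uniform convergence over $\mathcal G^T$ requires about $d$ samples per client.

### 3.1 Statistics That Use Few Hypotheses

**Definition 2.** *A map $\psi:\{-1,1\}^T\to[-2,2]^T$ is $K$-local if it is a convex combination of maps $\{-1,1\}^T\to[-2,2]^T$, each of which depends on at most $K$ input coordinates.*

We write $\psi\circ g$ for the tuple whose $t$-th function is $z\mapsto\psi_t(g_1(z),\dots,g_T(z))$.

**Lemma 3.1.** *Let $\Pi,\Pi'$ be weight matrices, let $A,A'\in\mathbb R^{T\times M}$, and let $\eta\ge1/n$. Set*
$$
r=1+\operatorname{rank}A+\operatorname{rank}A',\qquad
\sigma=\|\Pi-A\|_{2,1}+\|\Pi'-A'\|_{2,1}.
$$
*There is a $K$-local map $\psi$, with $K\le C(r+\sigma^2/\eta^2)\log(enM)$, such that*
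$$
\big|G[\psi\circ g]-G[g]\big|\le9\eta
$$
*for all $g\in\mathcal G^T$ and all $G\in\mathrm{Mix}(\Pi)\cup\mathrm{Mix}(\Pi')$.*

The proof is in App. A. The map $\psi$ depends on neither the components nor $\mathcal H$. Convex combinations do not increase Rademacher complexity, so the new statistics have complexity about $Kd$ instead of $Td$. When $\sigma=0$, we obtain accuracy $O(1/n)$ with only $\tilde O(r)$ hypotheses per term.

The proof samples clients using Lewis's change of density [11], as is done for embeddings of subspaces of $L_1$ [12]. Its uniform bound on the projected sampling error is in the spirit of Cohen and Peng [13]. We use that bound to turn the sample into a bounded statistic that all clients can evaluate.

### 3.2 The Algorithm and Its Oracle Inequality

Let $\mathcal Q$ be a countable family of weight matrices. Give each a code length $\operatorname{len}(\Pi)\ge0$, with $\sum_{\Pi\in\mathcal Q}e^{-\operatorname{len}(\Pi)}\le1$. Define
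$$
\rho(\Pi)=\min_{A\in\mathbb R^{T\times M}}\Big\{\sqrt{\gamma\,(1+\operatorname{rank}A)}+\big(\gamma\,\|\Pi-A\|_{2,1}^2\big)^{1/4}\Big\}.\tag{2}
$$
For a sufficiently large absolute constant $C_0$, set
$$
\operatorname{pen}(\Pi)=C_0\Big(\rho(\Pi)+\sqrt{\operatorname{len}(\Pi)/n}\Big).
$$
For each unordered pair $\Pi,\Pi'\in\mathcal Q$, possibly equal, fix a map $\psi_{\Pi,\Pi'}$ from Lemma 3.1. Use the minimizers in (2) as $A,A'$, and take $\eta=\max\{1/n,(\gamma\sigma^2)^{1/4}\}$.

**Algorithm 1.**

1. Give each candidate $(\Pi,G)$, with $\Pi\in\mathcal Q$ and $G\in\mathrm{Mix}(\Pi)$, the score
$$
S(\Pi,G)=3\operatorname{pen}(\Pi)+\sup_{\Pi'\in\mathcal Q,\ g\in\mathcal G^T}\Big\{\big|(\hat D-G)[\psi_{\Pi,\Pi'}\circ g]\big|-\operatorname{pen}(\Pi')\Big\}.
$$
2. Choose $(\hat\Pi,\hat G)$ with score within $1/n$ of the infimum.
3. Give client $t$ a hypothesis $\hat h_t\in\mathcal H$ that minimizes $\mathcal L_{\hat G_t}$ within $1/n$.

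Selection by pairwise statistics follows Yatracos [14] and Birgé [15]. Here the candidate distributions cannot be estimated in total variation, and Lemma 3.1 supplies statistics that control (1) instead.

Define the misspecification error
$$
\Delta(D,\Pi)=\inf_{G\in\mathrm{Mix}(\Pi)}\sum_t\omega_t\operatorname{TV}(D_t,G_t).
$$

**Theorem 3.2.** *Let $D_1,\dots,D_T$ be arbitrary distributions and let $\delta\in(0,1)$. With probability at least $1-\delta$, both $\mathcal E(\hat h)$ and $\sum_t\omega_t\sup_h|\mathcal L_{\hat G_t}(h)-\mathcal L_{D_t}(h)|$ are at most*
$$
C\inf_{\Pi\in\mathcal Q}\left\{\Delta(D,\Pi)+\sqrt{\frac{\operatorname{len}(\Pi)}{n}}+\rho(\Pi)\right\}+C\sqrt{\frac{\log(1/\delta)}{n}}.
$$
*The same bound, without the last term, holds in expectation.*

The proof is in App. B. Taking $A=\Pi$ in (2) shows that each component costs $\tilde O(d)$ parameters, however complicated its distribution is. Taking $A=0$ replaces the number of components by $\|\Pi\|_{2,1}^2$, at a slower rate. The tradeoff between these choices resembles Zhang's rate for regression over an $\ell_1$ ball [16].

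Several assumptions can be used at once by merging their codes. The algorithm then adapts to whichever fits the data best.

**Remark 2.** Theorem 3.2 extends to any $[0,1]$-valued loss class of pseudo-dimension $d$. Append an independent uniform variable $U$ to each sample and use the binary loss $\mathbf 1\{l(h(x),y)>U\}$. This preserves the risks and the mixture structure, and the proof uses only the VC dimension of the loss class.

## 4 Minimax Rates

Theorem 2.1 does not give the exact dependence on $\varepsilon$. Theorem 3.2 gives it in the three cases below. The second uses Assumption 2 of [1].

**Assumption 2.** *All components have the same, unknown, marginal on $\mathcal X$.*

**Theorem 4.1.** *Suppose that each client has $n_0$ samples, so that $n=Tn_0$. For the lower bounds in (i) and (ii), suppose also that $M\le\min\{T,d\}$.*

*(i) Let $\mathcal P$ consist of the weight matrices with at most $s$ nonzero entries per row, where $1\le s\le M$. Then*
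$$
R(\mathcal P)=\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac{s}{n_0}}+\sqrt{\frac{Md}{n}}\right\}\right).
$$

*(ii) With unrestricted weights and under Assumption 2, the minimax risk is*
$$
\tilde\Theta\left(\min\left\{1,\ \min\Big\{\sqrt{\frac{M}{n_0}},\ n_0^{-1/4}\Big\}+\sqrt{\frac{Md}{n}}\right\}\right).
$$

*(iii) Every weight matrix satisfies $R(\{\Pi\})=\tilde O\big((d\|\Pi\|_{2,1}^2/n)^{1/4}\big)$. Conversely, let $B\ge1$ be an integer with $Bd\le n$ and $T\ge2\sqrt{Bn/d}$. There is a weight matrix with $O(n/d)$ columns such that*
$$
\|\Pi\|_{2,1}^2\le4B\qquad\text{and}\qquad R(\{\Pi\})\ge c\,(Bd/n)^{1/4}.
$$

The proof is in App. D. It shows that, under Assumption 2, excess risk $\varepsilon$ is attainable with $O(\varepsilon^{-4}\log M)$ samples per client, provided the total is $\tilde O(Md/\varepsilon^2)$ or more. Without Assumption 2, each client needs order $M/\varepsilon^2$ samples, however many clients participate.

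Parts (i) and (iii) also show that neither power of $\varepsilon$ in Theorem 2.1(a) can be improved in general.

## 5 Conclusion

We characterized the benefit of collaboration under a mixture of distributions by the entropy of the weights and an effective number of components. The result covers every constraint on the weights. It needs no separation, identifiability, or parametric form for the components, and its upper bound is stable under misspecification.

Three questions remain open. The exact dependence on the accuracy is unknown for a general $\mathcal P$. The necessary condition does not cover the case where $M$ exceeds $d$. Finally, we do not know which constraints allow these rates to be reached with efficient computation and communication.

# Appendix

## A Proof of Lemma 3.1

Let $W=[\Pi\ \ \Pi']$ and $E=W-[A\ \ A']$, both with $2M$ columns. For each column $j$, define
$$
c_j=(\omega_tW_{tj})_{t},\qquad e_j=(\omega_tE_{tj})_{t},\qquad
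\sigma_j^2=\sum_t\omega_tE_{tj}^2 .
$$
Then $\sum_j\|c_j\|_1=2$ and $\sum_j\sigma_j=\sigma$. Replace $r$ by $\min\{r,T\}$. Choose an $r$-dimensional subspace $V\subseteq\mathbb R^T$ that contains all the vectors $c_j-e_j$. Below, $\langle\cdot,\cdot\rangle$ is the standard inner product.

We will construct a $K$-local map satisfying
$$
\sum_j\ \max_{u\in\{-1,1\}^T}\big|\langle c_j,\psi(u)-u\rangle\big|\le9\eta.\tag{3}
$$
This suffices. If $G\in\mathrm{Mix}(\Pi)$ has components $\tilde G_m$, then
$$
G[\psi\circ g]-G[g]=\sum_{m=1}^M\int\big\langle c_m,\psi(g(z))-g(z)\big\rangle\,d\tilde G_m(z).
$$
The same identity holds for $\Pi'$ with the last $M$ columns.

**Step 1: a distribution over clients.** Let the columns of $U$ be a basis of $V$. Choose $p$ to minimize $\log\det(U^\top\operatorname{diag}(p)^{-1}U)$ over probability vectors with $p_t\ge\omega_t/2$ for all $t$. The minimum exists by compactness.

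Take a basis of $V$ that is orthonormal for the inner product $\sum_ta_tb_t/p_t$. Let $v_t\in\mathbb R^r$ be the $t$-th row of its matrix, so that
$$
\sum_t\frac{v_tv_t^\top}{p_t}=I_r.\tag{4}
$$
Set $\kappa_t=\|v_t\|_2^2/p_t^2$. The partial derivative of the objective in $p_t$ is $-\kappa_t$.

If $p_t>\omega_t/2$, mass can be moved from $t$ to any other coordinate. Optimality then forces $\kappa_t=\max_s\kappa_s$. Such coordinates carry at least half the mass of $p$, and $\sum_tp_t\kappa_t=r$ by (4). Hence
$$
\kappa_t\le2r\qquad\text{for all }t.\tag{5}
$$

Let $Q$ be the orthogonal projection onto $V$ for the weighted inner product. Its entries are $Q_{ts}=\langle v_t,v_s\rangle/p_s$. Put $b_j=(I-Q)c_j=(I-Q)e_j$. Since $I-Q$ contracts the weighted norm,
$$
\sum_t\frac{b_{jt}^2}{p_t}\le\sum_t\frac{e_{jt}^2}{p_t}\le2\sigma_j^2.\tag{6}
$$

**Step 2: sampling.** Draw $t_1,\dots,t_K$ independently from $p$. Fix $u\in\{-1,1\}^T$. With $\mathbf 1_t$ denoting the $t$-th unit vector, set
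$$
\xi=\frac1K\sum_{k=1}^K\frac{u_{t_k}}{p_{t_k}}\mathbf 1_{t_k},\qquad
f=u+Q^\top(\xi-u).
$$
Then $\mathbb E\xi=\mathbb Ef=u$.

The coordinate $(Q^\top\xi)_t$ is the average of $K$ independent copies of
$$
X=\frac{u_s\langle v_s,v_t\rangle}{p_sp_t},\qquad s\sim p .
$$
By (4) and (5), $|X|\le2r$ and $\mathbb EX^2=\kappa_t\le2r$. Thus $\|f\|_\infty\le1+4r$ always. Bernstein's inequality and a union bound give
$$
\Pr(\|f\|_\infty>2)\le2T\,e^{-K/(7r)}.\tag{7}
$$

We next estimate $\langle b_j,u\rangle$ from the same sample. If $\sigma_j=0$, then $b_j=0$, and we set $\beta_j=\eta_j=0$. Otherwise set $\eta_j=\eta\sigma_j/\sigma$. Let $\beta_j$ be the average of the variables $u_{t_k}b_{jt_k}/p_{t_k}$, each clipped to $[-4\sigma_j^2/\eta_j,\,4\sigma_j^2/\eta_j]$.

Before clipping, these variables have mean $\langle b_j,u\rangle$ and, by (6), second moment at most $2\sigma_j^2$. Clipping therefore changes the mean by at most $\eta_j/2$. Bernstein's inequality gives
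$$
\Pr\big(|\beta_j-\langle b_j,u\rangle|>\eta_j\big)\le2e^{-K\eta^2/(27\sigma^2)}.\tag{8}
$$

Take $K=\lceil C(r+\sigma^2/\eta^2)\log(enM)\rceil$. Let $\mathcal A_u$ be the event that $\|f\|_\infty\le2$ and $|\beta_j-\langle b_j,u\rangle|\le\eta_j$ for all $j$. Since $T\le n$, (7) and (8) imply $\Pr(\mathcal A_u)\ge1-n^{-3}$.

**Step 3: removing the unsampled coordinates.** The vector $f$ depends on all of $u$. In contrast, the compact convex set
$$
\Big\{a\in[-2,2]^T:\ \big|\langle c_j,a\rangle-\langle Qc_j,\xi\rangle-\beta_j\big|\le\eta_j\ \text{ for all }j\Big\}\tag{9}
$$
depends on $u$ only through $u_{t_1},\dots,u_{t_K}$. Let $F(u)$ be its element of least Euclidean norm, or $0$ if it is empty. Define $\psi(u)=\mathbb EF(u)$, where the expectation is over $t_1,\dots,t_K$. This map is $K$-local.

By the definition of $f$,
$$
\langle c_j,f\rangle=\langle Qc_j,\xi\rangle+\langle b_j,u\rangle .
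$$
On $\mathcal A_u$, the vector $f$ therefore belongs to (9). So does $F(u)$, and hence $|\langle c_j,F(u)-f\rangle|\le2\eta_j$. Outside $\mathcal A_u$, the same quantity is at most $(3+4r)\|c_j\|_1\le7n\|c_j\|_1$.

Since $\psi(u)-u=\mathbb E[F(u)-f]$, every $u$ satisfies
$$
|\langle c_j,\psi(u)-u\rangle|\le2\eta_j+7n^{-2}\|c_j\|_1 .
$$
The right-hand sides sum to at most $2\eta+14n^{-2}\le9\eta$. This proves (3). ∎

## B Proof of Theorem 3.2

### B.1 Supporting Lemma

**Lemma B.1.** *Let $\psi$ be $K$-local, with $K\ge1$, and let $a>0$. For arbitrary $D$, with probability at least $1-e^{-a}$,*
$$
\sup_{g\in\mathcal G^T}\big|(\hat D-D)[\psi\circ g]\big|\le C\sqrt{\frac{Kd\log(en)+a}{n}} .
$$

*Proof.* First consider a map $F$ that depends on $K$ coordinates. The quantity $\hat D[F\circ g]$ is an average of $n$ independent variables in $[-2,2]$. Their values are determined by the restrictions of $K$ members of $\mathcal G$ to the pooled sample. By Sauer's lemma, there are at most $(2(n+1)^d)^K$ possibilities.

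Symmetrization and Massart's finite-class inequality bound the expected supremum by $C\sqrt{Kd\log(en)/n}$. By the triangle inequality, the same bound holds for a convex combination of such maps. Changing one sample changes the supremum by at most $4/n$, so McDiarmid's inequality completes the proof. ∎

### B.2 Proof of the Oracle Inequality

For the map $\psi_{\Pi,\Pi'}$, our choice of $\eta$ gives
$$
\frac{Kd\log(en)}{n}\le C\big(\gamma r+\sqrt{\gamma\sigma^2}\big).
$$
The square root of this quantity and $\eta$ are both at most $C(\rho(\Pi)+\rho(\Pi'))$. For $C_0$ large enough, Lemma 3.1 thus gives
$$
\big|G[\psi_{\Pi,\Pi'}\circ g]-G[g]\big|\le\operatorname{pen}(\Pi)+\operatorname{pen}(\Pi')\tag{10}
$$
for all $g$ and all $G\in\mathrm{Mix}(\Pi)\cup\mathrm{Mix}(\Pi')$.

Apply Lemma B.1 with $a=\operatorname{len}(\Pi)+\operatorname{len}(\Pi')+\log(1/\delta)$, and take a union bound over pairs. With probability at least $1-\delta$, for all $\Pi,\Pi'$ and $g$,
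$$
\big|(\hat D-D)[\psi_{\Pi,\Pi'}\circ g]\big|\le\operatorname{pen}(\Pi)+\operatorname{pen}(\Pi')+\zeta,\tag{11}
$$
where $\zeta=C\sqrt{\log(1/\delta)/n}$. We work on this event.

Fix a candidate $(\Pi,G)$. Write $\Delta=\sum_t\omega_t\operatorname{TV}(D_t,G_t)$, $P=\operatorname{pen}(\Pi)$, and $\hat P=\operatorname{pen}(\hat\Pi)$. Every tuple $\phi$ with values in $[-2,2]$ satisfies $|(D-G)[\phi]|\le4\Delta$. Together with (11), this gives
$$
S(\hat\Pi,\hat G)\le S(\Pi,G)+1/n\le4P+4\Delta+\zeta+1/n .
$$
Let $\psi=\psi_{\hat\Pi,\Pi}$. By the definition of the score, every $g$ satisfies
$$
\big|(\hat G-\hat D)[\psi\circ g]\big|\le5P-3\hat P+4\Delta+\zeta+1/n.\tag{12}
$$

Now compare consecutive terms of the sequence
$$
\hat G[g],\quad \hat G[\psi\circ g],\quad \hat D[\psi\circ g],\quad D[\psi\circ g],\quad G[\psi\circ g],\quad G[g],\quad D[g].
$$
The six differences are bounded by (10), (12), (11), $4\Delta$, (10), and $2\Delta$, respectively. The terms in $\hat P$ cancel, leaving
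$$
\sup_g\big|\hat G[g]-D[g]\big|\le8P+10\Delta+2\zeta+1/n .
$$

Take the infimum over candidates. Identity (1) gives the bound on the estimation error. The excess risk is at most twice that error plus $1/n$, and $1/n\le\rho(\Pi)$. Finally, the algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. ∎

## C Proof of Theorem 2.1

### C.1 Sufficiency

Take a minimal $\varepsilon$-cover of $\mathcal P$. From each ball choose a member of $\mathcal P$, and replace it by a minimizer in the definition of $M_\varepsilon$. This gives a family $\mathcal Q$ of at most $e^{\Lambda_\varepsilon}$ weight matrices, each with $\|\Pi\|_{2,1}^2\le M_\varepsilon$. It covers $\mathcal P$ within $3\varepsilon$.

Under Assumption 1, some $\Pi\in\mathcal Q$ therefore has $\Delta(D,\Pi)\le3\varepsilon/2$. Apply Theorem 3.2 with $\operatorname{len}\equiv\Lambda_\varepsilon$, taking $A=0$ in (2). We obtain
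$$
R(\mathcal P)\le C\Big(\varepsilon+\sqrt{\Lambda_\varepsilon/n}+\sqrt\gamma+(\gamma M_\varepsilon)^{1/4}\Big)\le C\varepsilon .\qquad∎
$$

For part (b), fix points $x_1,\dots,x_d$ shattered by $\mathcal H$, and a learner whose worst-case expected excess risk is at most $\varepsilon$. All distributions below are supported on these points, so their Bayes classifiers are realized in $\mathcal H$. We call $\mathbb E[yh(x)]$ the *correlation* of $h$. The excess risk of $h$ is half the gap between the best correlation and its own.

### C.2 Necessity of the Effective Number of Components

First let all components be uniform on the $d$ points, with the same random labeling. At least $d-n$ points are unseen, so $\varepsilon\ge(1-n/d)/2$. Hence $n\ge d/2$.

Now fix $\Pi\in\mathcal P$. Let $\nu_m=\sum_t\omega_t\pi_{tm}$, ignore columns with $\nu_m=0$, and put $\lambda_{tm}=\pi_{tm}/\nu_m$. Note that $\sum_t\omega_t\lambda_{tm}=1$. Set
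$$
k=\Big\lceil\frac{n+M}{\varepsilon d}\Big\rceil,\qquad N=dk,\qquad
\alpha=\sum_{t,m}\omega_t\pi_{tm}\mathbf 1\{\lambda_{tm}>2k\}.
$$
We show that $\alpha\le6\varepsilon$.

**Random components.** Attach $k$ slots to each of the $d$ points. Assign the $N$ slots uniformly at random, so that component $m$ receives $N_m=\lfloor N\nu_m\rfloor$ of them. Any remaining slots are unused. Give each slot an independent uniform label.

Component $m$ puts mass $1/(N\nu_m)$ on the labeled point of each of its slots. Its remaining mass goes to $x_1$, split equally between the two labels, and contributes nothing to any correlation. Client $t$ thus draws slot $i$ with probability $a_{ti}/N$, where $a_{ti}=\lambda_{tm}$ if the slot belongs to $m$, and $a_{ti}=0$ if it is unused.

**The learner's correlation.** Reveal the assignment and the slot of every sample. The labels of unseen slots remain uniform, so these slots contribute zero in expectation. At most $n$ slots are seen, and each contributes at most $\sum_t\omega_ta_{ti}/N=1/N$. The learner's expected correlation, averaged over clients, is therefore at most $n/N$.

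**The best correlation.** For independent uniform signs $y_i$, Jensen's inequality gives $\mathbb E|\sum_iy_ia_i|\ge\max_i|a_i|$. Client $t$'s best correlation is thus, in expectation, at least
$$
\frac1N\,\mathbb E\sum_{j=1}^d\ \max_{i\text{ attached to }x_j}a_{ti}.\tag{13}
$$
Call slot $i$ *heavy* for $t$ if $a_{ti}>2k$. Since $\sum_ia_{ti}\le N$, at most $N/(2k)$ slots are heavy.

Condition on the component of slot $i$, and suppose that the slot is heavy. Each other slot is then heavy with probability at most $1/(2k)$. With probability at least $1/2$, slot $i$ is therefore the only heavy slot at its point. It follows that (13) is at least
$$
\frac12\sum_m\frac{N_m}{N}\lambda_{tm}\mathbf 1\{\lambda_{tm}>2k\}.
$$
As $N_m/N\ge\nu_m-1/N$, the average of this bound over clients is at least $(\alpha-M/N)/2$.

**Conclusion.** We have $2\varepsilon\ge(\alpha-M/N)/2-n/N$, and hence $\alpha\le6\varepsilon$.

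In each row of $\Pi$, delete the entries with $\lambda_{tm}>2k$ and redistribute their mass according to $\nu$. The resulting weight matrix $\Pi'$ satisfies $\|\Pi-\Pi'\|_{1,1}\le12\varepsilon$ and
$$
\|\Pi'\|_{2,1}\le\sum_m\sqrt{2k\nu_m\cdot\nu_m}+\sum_m\nu_m=\sqrt{2k}+1 .
$$
Thus $M_{12\varepsilon}\le6k$. Since $M\le d\le2n$, we conclude that $M_{12\varepsilon}\le Cn/(\varepsilon d)$. ∎

### C.3 Necessity of the Entropy

We build components for which good classifiers reveal the weights. We use three standard facts, for $1<q\le2$.

- The space $\ell_q^M$ embeds isometrically in $L_1$, through independent $q$-stable variables.
- Every $M$-dimensional subspace of $L_1$ embeds linearly in $\ell_1^d$ with distortion $1+\varepsilon$, provided $d\ge C\varepsilon^{-2}M\log(M/\varepsilon)$ [12, 13].
- Unit vectors $u,v\in\ell_q$ satisfy $\|u+v\|_q\le2-(q-1)\|u-v\|_q^2/4$ [17].

**The components.** Take $q=1+1/\log(eM)$, so that $\|v\|_1/e\le\|v\|_q\le\|v\|_1$ on $\mathbb R^M$. By the first two facts, there are vectors $a_1,\dots,a_d\in\mathbb R^M$ such that
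$$
(1-\varepsilon)\|v\|_q\le\Phi(v):=\sum_{i=1}^d|\langle a_i,v\rangle|\le\|v\|_q\qquad\text{for all }v.
$$
In particular, $\sum_i|a_{im}|\le1$ for each $m$. Component $m$ puts mass $|a_{im}|$ on $(x_i,\operatorname{sign}a_{im})$. Its remaining mass goes to $x_1$, split equally between the labels.

Under weights $\pi$, a classifier $h$ has correlation $\sum_ih(x_i)\langle a_i,\pi\rangle$, and the best correlation is $\Phi(\pi)$. The excess risks of $h$ under $\pi$ and $\pi'$ therefore sum to at least
$$
\tfrac12\big(\Phi(\pi)+\Phi(\pi')-\Phi(\pi+\pi')\big)
\ge\tfrac12\big(\|\pi\|_q+\|\pi'\|_q-\|\pi+\pi'\|_q\big)-\varepsilon.\tag{14}
$$

**Different weights need different classifiers.** Suppose that $b=\|\pi\|_q\le b'=\|\pi'\|_q$, and put $u=\pi/b$ and $v=\pi'/b'$. Since $\pi+\pi'=b(u+v)+(b'-b)v$, the third fact gives
$$
b+b'-\|\pi+\pi'\|_q\ge b\,(2-\|u+v\|_q)\ge\frac{q-1}{4e}\|u-v\|_q^2 .
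$$
Moreover, $\pi=u/\|u\|_1$, $\pi'=v/\|v\|_1$, and $\|u\|_1\ge1$. Hence $\|\pi-\pi'\|_1\le2\|u-v\|_1\le2e\|u-v\|_q$.

Write $\mathcal E_\Pi$ for the excess risk under weights $\Pi$. Averaging (14) over clients and using Jensen's inequality, we find that every tuple $h$ satisfies
$$
\mathcal E_\Pi(h)+\mathcal E_{\Pi'}(h)\ge\frac{c\,\|\Pi-\Pi'\|_{1,1}^2}{\log M}-\varepsilon.\tag{15}
$$

**Counting.** Choose the constant in $\varepsilon'$ so that the right side of (15) exceeds $4\varepsilon$ whenever $\|\Pi-\Pi'\|_{1,1}>\varepsilon'$. Let $\mathcal N$ be a maximal subset of $\mathcal P$ with pairwise distances greater than $\varepsilon'$. It is an $\varepsilon'$-cover.

Under $\Pi\in\mathcal N$, Markov's inequality gives $\mathcal E_\Pi(\hat h)\le2\varepsilon$ with probability at least $1/2$. By (15), no other member of $\mathcal N$ can then satisfy this inequality. We thus have a decoder that identifies $\Pi$ with probability at least $1/2$.

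Let $z\in[M]^n$ list the components that generated the samples. Given $z$, the law of the data does not depend on $\Pi$. Therefore
$$
\frac{|\mathcal N|}{2}\le\sum_{\Pi\in\mathcal N}\sum_z\Pr\nolimits_\Pi(z)\Pr(\text{decoder returns }\Pi\mid z)\le M^n .
$$
Hence $\Lambda_{\varepsilon'}\le2n\log M$. Together with App. C.2, this proves part (b). ∎

For Remark 1, suppose that $d\ge M$ and that the risk functions can be estimated with expected error at most $\varepsilon$, in the sense of Theorem 3.2. Let component $m$ be the point mass at $(x_m,1)$. The uniform distance between the risk functions of $\pi$ and $\pi'$ is then $\|\pi-\pi'\|_1/2$. The same counting argument gives $\Lambda_{8\varepsilon}\le2n\log M$. App. C.2 applies with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/8$.

## D Proof of Theorem 4.1

### D.1 Upper Bounds

Taking $A=\Pi$ in (2) gives $\rho(\Pi)=\tilde O(\sqrt{Md/n})$ for every weight matrix.

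**(i)** Let $\mathcal Q$ consist of the matrices in $\mathcal P$ whose entries are multiples of $1/n$. Rounding costs at most $s/n$ in total variation, and $\log|\mathcal Q|\le Ts\log(M(n+1))$. Theorem 3.2, with equal code lengths, gives the bound.

**(ii)** We use Maurey's sampling argument [18], as in convex aggregation [19]. Let $\mu$ be the common marginal, and let $f_m(x)=\mathbb E[y\mid x]$ under component $m$. The total variation between the mixtures with weights $\pi$ and $\pi'$ is
$$
\frac12\int\Big|\sum_m(\pi_m-\pi'_m)f_m\Big|\,d\mu .
$$
Let $\pi'$ be the empirical distribution of $k$ independent draws from $\pi$. Since $|f_m|\le1$, the expectation of this distance is at most $1/(2\sqrt k)$.

Take $\mathcal Q$ to consist of all weight matrices with entries that are multiples of $1/k$. It has at most $M^{kT}$ members, and one of them has $\Delta(D,\Pi)\le1/(2\sqrt k)$. Theorem 3.2 bounds the risk by
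$$
C\left(\frac1{\sqrt k}+\sqrt{\frac{k\log M}{n_0}}\right)+\tilde O\Big(\sqrt{Md/n}\Big).
$$
If $n_0\ge\log M$, the choice $k=\lceil\sqrt{n_0/\log M}\rceil$ makes the first term $O((\log M/n_0)^{1/4})$. Otherwise that bound is trivial. The alternative term $\sqrt{M/n_0}$ follows from (i) with $s=M$.

**(iii)** Use $\mathcal Q=\{\Pi\}$ and take $A=0$ in (2).

### D.2 Lower Bounds

We use the following form of Assouad's argument.

**Lemma D.1.** *Split the clients into $J\le T$ groups, each of size at most $2T/J$. Let $k\le d$ and $0<\theta\le\frac14\min\{1,\sqrt{Jk/n}\}$. Suppose that, for every $\tau\in\{-1,1\}^{J\times k}$, the model contains the following tuple: each client in group $j$ has the uniform marginal on $k$ fixed shattered points, and $\mathbb E[y\mid x_i]=\theta\tau_{ji}$. Then the minimax risk is at least $\theta/4$.*

*Proof.* Flipping $\tau_{ji}$ changes the law of the data by a KL divergence of at most $4\theta^2\cdot2n/(Jk)\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$. For uniform $\tau$, each client in group $j$ therefore predicts $-\tau_{ji}$ at $x_i$ with probability at least $1/4$. Each such error costs that client $\theta/k$. ∎

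**The shared term in (i) and (ii).** Take $J=M$ and $k=d$, with one component per group. The weights are $1$-sparse and the marginals agree. Lemma D.1 gives $c\min\{1,\sqrt{Md/n}\}$.

**The local term in (i).** Take $J=T$. For $s\ge2$, let $k=\lfloor s/2\rfloor$, and use the $2k$ point masses $(x_i,\pm1)$ as components. For $s=1$, let $k=1$, and use two components with conditional means $\pm\theta$. Lemma D.1 gives $c\min\{1,\sqrt{s/n_0}\}$.

**The local term in (ii).** Take $J=T$. Let $k$ be the largest power of two not exceeding $\min\{M/2,\sqrt{n_0}\}$, and set $\theta=\frac14\sqrt{k/n_0}$. Use $2k$ components with uniform marginal on $k$ points. Their conditional means are the rows of a $k\times k$ Hadamard matrix and the negatives of these rows.

For any sign vector $\tau$, the coefficients of $\theta\tau$ in the Hadamard basis have Euclidean norm $\theta$. Their $\ell_1$ norm is thus at most $\theta\sqrt k\le1$. So $\theta\tau$ is a convex combination of the components' conditional means. Lemma D.1 gives $c\min\{\sqrt{M/n_0},n_0^{-1/4}\}$.

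**(iii)** Let $L=\lceil\sqrt{n/(Bd)}\rceil$ and $\theta=1/(4\sqrt L)$. By [20], there is a multiset $\mathcal V\subseteq\{-1,1\}^L$ of size $O(L^2)$ whose uniform distribution has four-wise independent uniform coordinates. By adding negatives, we may take it symmetric.

For uniform $v\in\mathcal V$ and any $w\in\mathbb R^L$, we have $\mathbb E\langle w,v\rangle^2=\|w\|_2^2$ and $\mathbb E\langle w,v\rangle^4\le3\|w\|_2^4$. Hölder's inequality gives $\mathbb E|\langle w,v\rangle|\ge\|w\|_2/\sqrt3$. Consider the compact convex set
$$
\big\{\mathbb E[a(v)v]:\ \|a\|_\infty\le\sqrt{3L}\big\}.
$$
Its support function is at least $\sqrt L\|w\|_2$, so it contains $\{-1,1\}^L$. For each sign vector $\tau$, choose $a_\tau$ with $\|a_\tau\|_\infty\le\sqrt{3L}$ and $\mathbb E[a_\tau(v)v]=\tau$. Replacing $a_\tau$ by its odd part, we also have $\mathbb Ea_\tau(v)=0$.

Split the clients into $J=BL\le T$ groups, indexed by $(b,l)\in[B]\times[L]$. Index the components by $(b,v)\in[B]\times\mathcal V$, so that there are $O(n/d)$ of them. A client in group $(b,l)$ gives weight $(1+v_l)/|\mathcal V|$ to component $(b,v)$, and zero weight to the components of other blocks. If block $b$ holds a fraction $w_b$ of the samples, then
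$$
\|\Pi\|_{2,1}\le2\sum_b\sqrt{w_b}\le2\sqrt B .
$$

Given sign vectors $\tau_{b,i}\in\{-1,1\}^L$, let component $(b,v)$ be uniform on $x_1,\dots,x_d$, with
$$
\mathbb E[y\mid x_i]=\theta\,a_{\tau_{b,i}}(v)\in[-1,1].
$$
A client in group $(b,l)$ then has conditional mean $\theta\,\mathbb E[(1+v_l)a_{\tau_{b,i}}(v)]=\theta\,(\tau_{b,i})_l$ at $x_i$.

Since $BLd/n\ge1/L$, Lemma D.1 applies with $k=d$. It gives $R(\{\Pi\})\ge\theta/4\ge c\,(Bd/n)^{1/4}$. ∎
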